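# An Asymptotically Tight Trade-off between Rounds and Real-Valued Messages in the Parallel Riccati Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract** The Riccati factorization in Model Predictive Control (MPC) can be parallelized by splitting the horizon into $p$ batches and condensing each batch into $2n^2+n$ numbers, where $n$ is the state dimension. The serial recursion passes on only $n(n+1)/2$ numbers per batch, but needs $p$ rounds of communication. In this paper the trade-off between these extremes is studied for exact algorithms that post smooth real-valued messages on a shared board. The problems are time-varying and each batch has at least $n$ control variables. For fixed $n$ and $p\to\infty$, it is shown that $2n^2+n$ numbers per batch is asymptotically optimal when $o(\sqrt p)$ rounds are used, even if only the optimal cost is wanted. For $n\ge2$ the square root is sharp: a new algorithm for generic problems posts at most $3n(n+1)/2$ numbers per batch in $O(\sqrt{np})$ rounds. A second lower bound shows that this algorithm is asymptotically optimal for all larger orders of the number of rounds.

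**Keywords** Model Predictive Control, Parallel Computation, Riccati factorization, Communication Complexity

## 1 Introduction

Many MPC solvers spend most of their time on Newton steps, which can be computed with the Riccati recursion. When the recursion is distributed along the horizon, each processor has to tell the others something about its own stages. How much it has to tell depends on how long it can wait for them.

In [1], Nielsen and Axehill condense each batch of stages into one general and two symmetric $n\times n$ matrices, and combine the results in a tree of logarithmic depth. Other partitions of the horizon are used in [2] and [3]. In [4] the same three matrices, together with linear terms, are the elements of an associative scan. In [5] local Riccati recursions are combined with cyclic reduction. These works give algorithms, and leave open whether an interactive method could communicate less.

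Lower bounds for smooth real-valued messages are derived in [6] and [7], and a related argument is applied to the QR factorization in [8]. Bounds that disregard the number of rounds cannot settle the question, since they also apply to the serial recursion. In [9] a trade-off between depth and operations is proved for prefix computations, and in [10] a trade-off between rounds and bits is proved for pointer chasing. No corresponding trade-off appears to be known for the Riccati recursion.

The main contribution of this paper is such a trade-off, for exact algorithms with smooth messages and under the assumptions in Section 2. For fixed $n$ and $p\to\infty$, the least average number of reals that a batch must post in $r$ rounds has the following limits.

| Rounds | Reals per batch | Attained by |
|---|---|---|
| $r=o(\sqrt p)$ | $2n^2+n$ | the reduction in [1] |
| $r/\sqrt p\to\infty$ and $r=o(p)$ | $3n(n+1)/2$ | Algorithm 1 |
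| $r/p\to\rho\in(0,1]$ | $(3-2\rho)\,n(n+1)/2$ | Algorithm 1 |

Hence, the size of the reduction in [1] cannot be improved asymptotically in a polylogarithmic number of rounds. For $n\ge2$ it can be improved by a constant factor long before the computation becomes serial.

Two known ideas are used along the way. One dimension count is modeled on Gerstenhaber's bound for spaces of nilpotent matrices [11], and is proved with the fixed point technique used in [12]. The new algorithm combines the preliminary factorization of [1] with the triangular back substitution known from periodic Lyapunov equations [13].

Throughout, $\mathbb S^n$ is the space of symmetric $n\times n$ matrices, $\mathbb Z_{i,j}=\{i,\dots,j\}$ is called an interval, and smooth means $C^\infty$. Furthermore,
$$m\triangleq \frac{n(n+1)}2,\qquad d\triangleq 2n^2+n=3m+\frac{n(n-1)}2 .$$

Section 2 defines the problem and the model, and Section 3 recalls the known recursions. The two lower bounds are derived in Section 4. Section 5 gives the algorithm and the resulting trade-off, and conclusions are drawn in Section 6. All lemmas are proved in the Appendix.

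## 2 Problem Formulation

As in [1], the Newton step is the solution of
$$
\begin{aligned}
\min_{x,u}\quad&\frac12\sum_{t=0}^{N-1}\begin{bmatrix}x_t\\u_t\end{bmatrix}^TQ_t\begin{bmatrix}x_t\\u_t\end{bmatrix}+\frac12x_N^TQ_{x,N}x_N\\
\text{s.t.}\quad&x_0=\bar x_0,\qquad x_{t+1}=A_tx_t+B_tu_t,\quad t\in\mathbb Z_{0,N-1},
\end{aligned}\tag{1}
$$
where $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^{n_u}$. The Riccati factorization computes the cost-to-go matrices $P_t$, and the optimal cost is $\frac12\bar x_0^TP_0\bar x_0$.

The horizon is split into $p$ consecutive batches of lengths $N_j$. Processor $j\in\mathbb Z_{1,p}$ alone knows the data $\theta_j$, which consist of the matrices $A_t,B_t,Q_t$ in batch $j$. The terminal weight and $\bar x_0$ are fixed and public.

**Assumption 1.** $Q_{x,N}\succ0$ and $Q_t\succ0$ for all $t$.

**Assumption 2.** $N_jn_u\ge n$ for all $j$.

**Definition 1.** A *protocol* with $r\ge1$ rounds is defined on a nonempty open set of data $(\theta_1,\dots,\theta_p)$. In round $s\in\mathbb Z_{1,r}$, each processor $j$ posts a real vector
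$$y_j^s=\psi_j^s(\theta_j,Y^{s-1})$$
of fixed, possibly zero, length. Here $\psi_j^s$ is smooth and $Y^{s-1}$ collects everything posted in earlier rounds. Each posted real number is a *word*. The protocol *computes* a quantity if that quantity is a function of $Y^r$.

Let $w(p,r)$ be the least total number of words in any protocol that computes $P_0$ in $r$ rounds.

**Remark 1.** Local computation and reading are free, so the lower bounds apply to message passing in any network. A protocol needs to be correct only on one open set, however small and well conditioned. This covers programs with a bounded number of arithmetic operations, square roots and comparisons, since such a program follows a single smooth branch on some open set. If the result is left with one processor, one more round is enough to post it.

## 3 Standard Serial and Parallel Riccati Recursions

Algorithm 4 in [1] condenses batch $j$ into a triple $(\hat A_j,\hat Q_j,\hat W_j)$ with $\hat Q_j,\hat W_j\succeq0$. In the notation of [1], $\hat Q=\hat Q_x$ and $\hat W=\hat Q_u=\hat B$. Let $\hat P_j$ be the cost-to-go matrix at the end of batch $j$, so that $\hat P_p=Q_{x,N}$ and $\hat P_0=P_0$. By Theorem 1 in [1],
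$$\hat P_{j-1}=\mathcal R_j(\hat P_j)\triangleq\hat Q_j+\hat A_j^T\hat P_j(I+\hat W_j\hat P_j)^{-1}\hat A_j.\tag{2}$$
Once $\hat P_j$ is known, processor $j$ can factor its batch without further communication.

In the serial recursion the processors post $\hat P_{p-1},\dots,\hat P_0$ in turn, which takes $p$ rounds and $m$ words per batch. In the parallel recursion they post their triples, which takes $d$ words per batch. The upper levels of the tree in [1] use only posted data, and are free in the present model.

Let $G$ be the group of real symplectic $2n\times2n$ matrices. Its Lie algebra $\mathfrak g$ has dimension $d$ and is simple, i.e., its only ideals are $0$ and $\mathfrak g$. The formula
$$M_j=\begin{bmatrix}I&0\\\hat Q_j&I\end{bmatrix}\begin{bmatrix}\hat A_j^{-1}&0\\0&\hat A_j^T\end{bmatrix}\begin{bmatrix}I&\hat W_j\\0&I\end{bmatrix}\tag{3}$$
is a diffeomorphism from the triples with invertible $\hat A_j$ and symmetric $\hat Q_j,\hat W_j$ onto an open subset of $G$.

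Identify $P\in\mathbb S^n$ with the subspace $\{(x,Px)\}$. This is a point in the $m$-dimensional manifold of Lagrangian subspaces, on which $G$ acts, and (2) becomes $\hat P_{j-1}=M_j\hat P_j$. For any action of $G$, let $\xi\cdot z$ be the derivative of $e^{\tau\xi}z$ at $\tau=0$. In particular,
$$\xi=\begin{bmatrix}-a&b\\c&a^T\end{bmatrix}\in\mathfrak g\quad\text{gives}\quad\xi\cdot P=c+a^TP+Pa-PbP,\tag{4}$$
where $a\in\mathbb R^{n\times n}$ and $b,c\in\mathbb S^n$.

**Lemma 1.** *Every nonempty open set of data contains a smooth family $(\theta_1(M_1),\dots,\theta_p(M_p))$, where $M=(M_1,\dots,M_p)$ ranges over a nonempty open set $\mathcal U\subset G^p$ and $M_j$ is the matrix (3) of $\theta_j(M_j)$.*

For the lower bounds it can therefore be assumed that processor $j$ holds $M_j$, with $M\in\mathcal U$.

## 4 Lower Bounds on the Communication

Both bounds start from the uncertainty that remains after a given round. Its dimension is bounded, so only a few processors can enlarge it. The undisclosed data of all other processors must leave it invariant, which is a strong algebraic restriction.

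### 4.1 Undisclosed directions

Represent a variation of $M_j$ as $M_j\xi$ with $\xi\in\mathfrak g$. Let $\mathfrak k_j^s(M)\subset\mathfrak g$ be the common kernel of the partial derivatives of $\psi_j^1,\dots,\psi_j^s$ with respect to $M_j$. Then $\mathfrak g=\mathfrak k_j^0\supset\dots\supset\mathfrak k_j^r$, and
$$\text{processor $j$ posts at least } d-\dim\mathfrak k_j^r\text{ words}.\tag{5}$$
The chain rule and induction on $s$ give $\ker \mathrm dY^s=\bigoplus_j\mathfrak k_j^s$.

A smooth matrix function has constant rank on some nonempty open subset of its domain, and there its kernel and range vary smoothly. Only finitely many such subspaces are used below, and $\mathcal U$ is shrunk without further comment so that they all have constant dimension.

For a set $J$ of processors, define
$$\Omega_J^s(M)\triangleq\{M'\in\mathcal U:\ Y^s(M')=Y^s(M),\ M_j'=M_j\text{ for }j\in J\}.$$
By the constant rank theorem, this is a manifold with tangent space $\bigoplus_{i\notin J}\mathfrak k_i^s$. Since $\mathfrak k_j^s$ depends only on $M_j$ and $Y^{s-1}$,
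$$\mathfrak k_j^s\text{ is constant on }\Omega_J^{s-1}(M)\supset\Omega_J^s(M)\quad\text{for }j\in J.\tag{6}$$

### 4.2 A bound for any number of rounds

The first bound rests on the following dimension count.

**Lemma 2.** *Let $D^s\subset E^s\subset\mathbb S^n$, $s\in\mathbb Z_{0,r}$, be subspaces with $E^0=\mathbb S^n$ and $E^r=0$, and let $\kappa=\sum_s(\dim E^s-\dim D^s)$. Let $\mathfrak a\subset\mathbb R^{n\times n}$ and $\mathfrak b\subset\mathbb S^n$ be subspaces such that*
$$a^TX+Xa\in E^s,\qquad XbX\in E^s\tag{7}$$
*for all $a\in\mathfrak a$, $b\in\mathfrak b$, $s\in\mathbb Z_{1,r}$ and $X\in D^{s-1}$. Then $\dim\mathfrak a\le n(n-1)/2+\kappa$ and $\dim\mathfrak b\le\kappa$.*

**Theorem 1.** *Under Assumptions 1 and 2, every protocol that computes $P_0$ in $r$ rounds posts at least*
$$3mp-2m\min\{r,p\}$$
*words.*

*Proof.* The uncertainty in $\hat P_j$ after round $s$, without and with the contribution from processor $j$, is described by
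$$D_j^s\triangleq \mathrm d\hat P_j\Big(\bigoplus_{i>j}\mathfrak k_i^s\Big),\qquad E_j^s\triangleq D_j^s+\mathfrak k_j^s\cdot\hat P_j .$$
Differentiating $\hat P_{j-1}=M_j\hat P_j$ shows that $D_{j-1}^s$ is the image of $E_j^s$ under an invertible linear map. Hence
$$\dim D_j^s\le\dim E_j^s=\dim D_{j-1}^s.\tag{8}$$
Since $P_0$ is constant on the level sets of $Y^r$, it holds that $D_0^r=0$, and so $E_j^r=0$ for all $j$. By (4), $E_j^0=\mathbb S^n$. Let $\kappa_j=\sum_{s=0}^{r-1}(\dim E_j^s-\dim D_j^s)$. By (8) the sum over $j$ telescopes, giving
$$\sum_{j=1}^p\kappa_j\le mr.\tag{9}$$

Now fix $M$ and $j$, and let $\xi\in\mathfrak k_j^r(M)$. Then $\xi\cdot\hat P_j=0$. These are $m$ independent conditions on $\xi$, so every processor posts at least $m$ words, which settles the case $r\ge p$. Furthermore, by (4),
$$\xi\cdot(\hat P_j+X)=\bar a^TX+X\bar a-XbX,\qquad\bar a=a-b\hat P_j,\tag{10}$$
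and $\xi$ is determined by $(\bar a,b)$. Let $\mathfrak a$ be the space of all $\bar a$ that occur, and $\mathfrak b$ the space of all $b$ that occur together with $\bar a=0$. Then $\dim\mathfrak k_j^r=\dim\mathfrak a+\dim\mathfrak b$.

To verify (7), take $X\in D_j^{s-1}(M)$ and let $J=\mathbb Z_{1,j}$. There is a curve $M(\tau)$ in $\Omega_J^{s-1}(M)$ with $M(0)=M$ and $\hat P_j(M(\tau))=\hat P_j(M)+\tau X+O(\tau^2)$. By (6), $\xi\in\mathfrak k_j^s(M(\tau))$, and hence
$$\xi\cdot\hat P_j(M(\tau))\in E_j^s(M(\tau)).\tag{11}$$
Insert (10), divide by $\tau$ and let $\tau\to0$. Since $E_j^s$ is continuous, this gives $\bar a^TX+X\bar a\in E_j^s(M)$. If $\bar a=0$, division by $\tau^2$ instead gives $XbX\in E_j^s(M)$.

Lemma 2 now yields $\dim\mathfrak k_j^r\le n(n-1)/2+2\kappa_j$. By (5), processor $j$ posts at least $3m-2\kappa_j$ words, and the result follows from (9). ∎

**Remark 2.** Since $d<4m$, the reduction in [1] is within a factor $4/(3-2r/p)$ of $w(p,r)$ for all $n$ and all $r\le p$.

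### 4.3 A bound for few rounds

Theorem 1 leaves room for saving $n(n-1)/2$ words per batch. It will now be shown that few processors can save anything when $r=o(\sqrt p)$. The argument is applied twice, and each application costs one factor $r$. The first shows that the undisclosed directions have a common triangular form on long intervals. The second shows that agreeing on such a form is itself a serial task.

Let $G$ act smoothly on a manifold $Z$. A *trajectory* is a family of smooth maps $z_j:\mathcal U\to Z$, $j\in\mathbb Z_{0,p}$, with $z_{j-1}=M_jz_j$. One $z_j$ can be chosen freely, as a function of all the data, and it determines the others. An interval $J$ of processors is *passive* for $z$ if, throughout $\mathcal U$,
$$\mathfrak k_j^s\cdot z_j\subset \mathrm dz_j\Big(\bigoplus_{i\notin J}\mathfrak k_i^s\Big),\qquad j\in J,\quad s\in\mathbb Z_{0,r-1}.\tag{12}$$
Every subinterval of a passive interval is passive.

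**Lemma 3.** *For any trajectory, at most $2r\dim Z$ processors can be removed so that the remaining intervals are passive.*

For an interval $J$ with last element $\bar\jmath$, let $\Phi_j=M_{j+1}\cdots M_{\bar\jmath}$, with $\Phi_{\bar\jmath}=I$. Let $\mathfrak h_J$ be the Lie algebra generated by the spaces $\Phi_j^{-1}\mathfrak k_j^r\Phi_j$, $j\in J$. These are the undisclosed directions, transported to the end of $J$.

**Lemma 4.** *Let $J$ be passive for $z$. Assume that, throughout $\mathcal U$, $\mathfrak g\cdot z_j\neq0$ and $\mathfrak k_j^r\cdot z_j=0$ for $j\in J$. Then all matrices in $\mathfrak h_J$ are nilpotent.*

A *flag* is a chain of subspaces $0=F^0\subsetneq F^1\subsetneq\dots\subsetneq F^q=\mathbb R^{2n}$. The flags with given dimensions form a manifold of dimension at most $n(2n-1)$. A matrix $\xi$ *lowers* the flag if $\xi F^k\subset F^{k-1}$ for all $k\ge1$.

**Lemma 5.** *Let $\{j\}$ be passive for a trajectory $F$ of flags. If, throughout $\mathcal U$, every element of $\mathfrak k_j^r$ lowers $F_j$, then $\mathfrak k_j^r=0$.*

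**Theorem 2.** *Let Assumptions 1 and 2 hold, and consider a protocol with $r$ rounds.*

*(a) If it computes $P_0$, then all but at most $12mn^2r^2$ processors post at least $d$ words each.*

*(b) If it computes $\varphi(P_0)$, where $\varphi$ is a smooth scalar function with nowhere vanishing gradient, then all but at most $4d^3n^2r^2$ processors post at least $d$ words each.*

*Proof.* By (5), it is enough to count the processors with $\mathfrak k_j^r\ne0$. Both parts use the following claim.

*Claim.* Let $z$ be a trajectory in a manifold of dimension $\delta$. If $\mathfrak g\cdot z_j\ne0$ and $\mathfrak k_j^r\cdot z_j=0$ for all $j$ in an interval $J'$, then at most $12\delta n^2r^2$ processors in $J'$ have $\mathfrak k_j^r\ne0$.

By Lemma 3, removing at most $2\delta r$ processors splits $J'$ into at most $2\delta r+1$ passive intervals. Let $J$ be one of them. By Lemma 4, $\mathfrak h_J$ consists of nilpotent matrices. Engel's theorem [14, Ch. I, §4] states that such a Lie algebra is strictly triangular in some basis.

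Let $F^k$ be the common kernel of all products of $k$ elements of $\mathfrak h_J$. These subspaces increase strictly until they reach $\mathbb R^{2n}$, and form a flag that is lowered by $\mathfrak h_J$. After shrinking $\mathcal U$, the flag is a smooth function of $M$. Take it as $F_{\bar\jmath}$ and extend it to a trajectory. Then $\mathfrak k_j^r$ lowers $F_j=\Phi_jF_{\bar\jmath}$ for every $j\in J$.

By Lemma 3 applied to this new trajectory, and Lemma 5, at most $2n(2n-1)r$ processors in $J$ have $\mathfrak k_j^r\neq0$. The claim follows, since
$$2\delta r+(2\delta r+1)\,2n(2n-1)r\le12\delta n^2r^2 .$$

For (a), apply the claim with $z_j=\hat P_j$ and $\delta=m$. The identity $\mathfrak k_j^r\cdot\hat P_j=0$ was shown in the proof of Theorem 1.

For (b), let $\Pi_j=M_{j+1}\cdots M_p$ and $D_j=\mathrm d\Pi_j(\bigoplus_{i>j}\mathfrak k_i^r)$. By (4), $\varphi(P_0)$ has a nonzero differential as a function of $\Pi_0$. It is constant on the level sets of $Y^r$, so $\dim D_0\le d-1$. As in (8), $\dim D_j\le\dim D_{j-1}$. Remove the at most $d-1$ processors for which this inequality is strict, and let $J'$ be one of the at most $d$ remaining intervals, with last element $\bar\jmath$.

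For $j\in J'$ it then holds that $\mathfrak k_j^r\Pi_j\subset D_j=\Phi_jD_{\bar\jmath}$. Thus every generator $\xi$ of $\mathfrak h_{J'}$ satisfies $\xi\Pi_{\bar\jmath}\in D_{\bar\jmath}$. On $\Omega^r_{\mathbb Z_{1,\bar\jmath}}(M)$ the generators are constant by (6), and $\Pi_{\bar\jmath}$ has constant rank. Locally, its image is therefore a submanifold of $G$ with tangent space $D_{\bar\jmath}$, and the vector fields $g\mapsto\xi g$ are tangent to it. Their Lie brackets are then also tangent to it, and hence $\dim\mathfrak h_{J'}\le\dim D_{\bar\jmath}<d$.

If $\mathfrak h_{J'}=0$, there is nothing to count. Otherwise, take $z_{\bar\jmath}=\mathfrak h_{J'}$ as a point in a Grassmannian of subspaces of $\mathfrak g$, on which $G$ acts by conjugation. Here $\delta\le d^2/4$. Since $\mathfrak h_{J'}$ is a subalgebra, $\mathfrak k_j^r\cdot z_j=0$ for $j\in J'$. Since it is not an ideal, $\mathfrak g\cdot z_j\ne0$. By the claim, the total count is at most $d-1+d\cdot3d^2n^2r^2\le4d^3n^2r^2$. ∎

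**Remark 3.** For $\bar x_0\ne0$, part (b) applies to the optimal cost. It therefore also applies to the primal-dual Newton step, which contains the multiplier $\lambda_0=P_0\bar x_0$.

## 5 A Parallel Riccati Recursion with Fewer Words

The proof of Theorem 2 indicates what a better protocol has to do. Groups of processors should first agree serially on a triangular form, with all groups working at the same time. The true cost-to-go can then pass through an entire group in a number of rounds that does not depend on the size of the group.

### 5.1 The algorithm

Starting from the end of the horizon, collect the batches into *windows* of $\ell$ batches, where the first window may be shorter. The protocol is given in Algorithm 1. The variables $\bar P_j$, $C_j$ and $X_j$ are local to a window, and $\bar\jmath$ is the last batch of that window.

---

**Algorithm 1** Riccati recursion with triangularized windows

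*Phase 1. All windows work in parallel, and handle one batch per round in decreasing order.*

1. In the last window, processor $j$ posts $\hat P_{j-1}=\mathcal R_j(\hat P_j)$.
2. In every other window, set $\bar P_{\bar\jmath}:=0$ and $C_{\bar\jmath}:=I$. Processor $j$ does the following.
   - Compute $\bar P_{j-1}:=\mathcal R_j(\bar P_j)$.
   - Compute $\bar A_j:=(I+\hat W_j\bar P_j)^{-1}\hat A_j$ and $\bar W_j:=(I+\hat W_j\bar P_j)^{-1}\hat W_j$.
   - Factor $C_j\bar A_j=T_jC_{j-1}$, where $T_j$ is upper triangular and $C_{j-1}$ is a product of $n(n-1)/2$ Givens rotations in a fixed order.
   - Post $\bar P_{j-1}$, the rotation angles and the diagonal of $T_j$.

*Phase 2. All windows except the last are handled one at a time, backwards.*

3. Set $X_{\bar\jmath}:=\hat P_{\bar\jmath}^{-1}$.
4. For $\sigma=2n,2n-1,\dots,2$, use one round as follows.
   - Every processor $j$ in the window posts $\gamma_{j,\alpha\beta}$ in (14) for all $\alpha\le\beta$ with $\alpha+\beta=\sigma$.
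   - The corresponding entries of all $X_{j-1}$ in the window are computed from (14).
5. Set $\hat P_{j-1}:=\bar P_{j-1}+C_{j-1}^TX_{j-1}^{-1}C_{j-1}$ for all $j$ in the window.

---

**Theorem 3.** *Let Assumption 1 hold, let all $\hat A_j$ be invertible, and let $\ell\in\mathbb Z_{1,p}$. Then Algorithm 1 computes all $\hat P_j$ using*
$$\ell+(2n-1)\big(\lceil p/\ell\rceil-1\big)\ \text{ rounds and }\ 3mp-2m\ell\ \text{ words}.$$

*Proof.* Consider a window other than the last, and let $\Delta_j=\hat P_j-\bar P_j$. Subtracting two instances of (2) gives
$$\Delta_{j-1}=\hat A_j^T(I+\bar P_j\hat W_j)^{-1}\Delta_j(I+\hat W_j\hat P_j)^{-1}\hat A_j=\bar A_j^T\Delta_j(I+\bar W_j\Delta_j)^{-1}\bar A_j,$$
where $I+\hat W_j\hat P_j=(I+\hat W_j\bar P_j)(I+\bar W_j\Delta_j)$ was used. Here $\bar W_j\succeq0$, $\bar A_j$ is invertible and $\Delta_{\bar\jmath}=\hat P_{\bar\jmath}\succ0$. Hence all $\Delta_j$ are positive definite, and
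$$\Delta_{j-1}^{-1}=\bar A_j^{-1}(\Delta_j^{-1}+\bar W_j)\bar A_j^{-T}.$$
Since $C_{j-1}\bar A_j^{-1}=T_j^{-1}C_j$, the matrices $X_j\triangleq C_j\Delta_j^{-1}C_j^T$ satisfy
$$X_{j-1}=T_j^{-1}\big(X_j+C_j\bar W_jC_j^T\big)T_j^{-T}.\tag{13}$$
As $T_j^{-1}$ is upper triangular, entry $(\alpha,\beta)$ of (13) has the form
$$(X_{j-1})_{\alpha\beta}=\frac{(X_j)_{\alpha\beta}}{(T_j)_{\alpha\alpha}(T_j)_{\beta\beta}}+\gamma_{j,\alpha\beta}.\tag{14}$$
The remainder $\gamma_{j,\alpha\beta}$ depends only on $T_j$, $C_j$, $\bar W_j$ and the entries of $X_j$ whose index sum exceeds $\alpha+\beta$. By induction on $\sigma$, processor $j$ knows all of these when it has to post $\gamma_{j,\alpha\beta}$. After that round, (14) is a scalar recursion with public coefficients and a public starting value. Step 5 then recovers the matrices $\hat P_{j-1}$, including the one needed in Step 3 for the next window.

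Phase 1 takes $\ell$ rounds, and Phase 2 takes $2n-1$ rounds per window. A processor in the last window posts $m$ words. Every other processor posts $m+n(n-1)/2+n+m=3m$ words. ∎

**Remark 4.** The words saved are the off-diagonal entries of $T_j$, which are never posted. By Appendix A, all $\hat A_j$ are invertible on a dense open set of data. Every nonempty open set also has a nonempty open subset on which the rotation angles can be chosen smoothly. Hence Algorithm 1 is a protocol in the sense of Definition 1.

### 5.2 The resulting trade-off

**Corollary 1.** *Under Assumptions 1 and 2, the following holds.*

*(a) If $r\ge p$, then $w(p,r)=mp$. If $\sqrt{8np}\le r\le p$, then*
$$0\le w(p,r)-(3mp-2mr)\le 8mnp/r .$$

*(b) For fixed $n\ge2$, $\ dp-w(p,r)=\Theta(\min\{r^2,p\})$.*

*(c) For $n=1$, $\ w(p,r)=3p-2\min\{r,p\}$.*

*Proof.* The lower bounds on $w(p,r)$ follow from Theorems 1 and 2.

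In (a), the serial recursion covers $r\ge p$. Otherwise, take $\ell=r-\lfloor4np/r\rfloor\ge r/2$. The integer $(2n-1)(\lceil p/\ell\rceil-1)$ is at most $2np/\ell\le4np/r$. Thus Algorithm 1 uses at most $r$ rounds, and Theorem 3 gives the word count.

In (b), let $p'=\min\{p,\lfloor r^2/(8n)\rfloor\}$. As in (a), the last $p'$ batches can be handled in $r$ rounds with at most $3m$ words each. If the other processors post their triples, at least $p'n(n-1)/2$ words are saved. If $p'=0$, the last processor still saves $d-m$ words by posting $\hat P_{p-1}$.

In (c), the last $\min\{r,p\}$ processors run the serial recursion and the others post their triples. ∎

Dividing by $p$ gives the table in Section 1.

As an illustration, take $n=7$ as in the experiments in [1], and $p=1024$. The serial recursion posts 28 words per batch and the reduction in [1] posts 105. With 20 rounds, Theorem 1 requires an average of at least 82.9. With $\ell=128$, Algorithm 1 uses 219 rounds and an average of 77 words, against a lower bound of 72.0. Spending the same 219 rounds on a serial sweep, and condensing the remaining batches, would need 88.5. The constants in Theorem 2 are too large to give information at this size.

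## 6 Conclusions

The communication needed for an exact time-split Riccati factorization with smooth real-valued messages has been characterized for fixed state dimension and many batches. The reduction in [1] is asymptotically optimal for $o(\sqrt p)$ rounds. Once $r/\sqrt p\to\infty$, the optimal cost is three times that of the serial recursion, and it then decreases linearly in $r/p$ to the serial cost.

For $n\ge2$ and $r=\Theta(\sqrt p)$, only the order of the saving has been determined, and the best dependence on $n$ in Theorem 2 remains open. The lower bounds count real numbers rather than bits, and they do not cover approximate methods or data known to be time-invariant. The numerical stability of Algorithm 1 has not been analyzed.

## Appendix

### A Proof of Lemma 1

The triple is a rational function of $\theta_j$, which is also defined for $Q_t\succeq0$ as long as the input weights are positive definite. Given $(A,Q,W)$ near $(I,I,I)$, choose a batch as follows.

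- The first stage has system matrix $A$ and state weight $Q$.
- All later stages have system matrix $I$ and state weight $0$.
- All input weights are $I$ and all cross weights are $0$.
- The input matrices, placed side by side, form $[\,W^{1/2}\ \ 0\,]$. This is possible by Assumption 2.

With zero terminal cost all feedback gains vanish, and the triple is $(A,Q,W)$. Hence $\det\hat A_j$ and some $d\times d$ minor of the Jacobian of the triple are nonzero rational functions of $\theta_j$. Every nonempty open set of data contains a point where they are nonzero for all $j$. Near this point, each map $\theta_j\mapsto M_j$ has a smooth right inverse by the implicit function theorem. ∎

### B Proof of Lemma 2

After polarization in $X$, the conditions (7) are multilinear, so they also hold for the complexified subspaces. Consider all tuples $(\mathfrak a,\mathfrak b,(D^s),(E^s))$ of complex subspaces that have the given dimensions and satisfy (7) and $D^s\subset E^s$. They form a nonempty closed subvariety of a product of Grassmannians. It is invariant under
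$$X\mapsto g^TXg,\qquad a\mapsto g^{-1}ag,\qquad b\mapsto g^{-1}bg^{-T}.$$
Borel's theorem [15, Thm. 10.4] states that a connected solvable algebraic group acting on a nonempty projective variety has a fixed point. It can therefore be assumed that all the subspaces are invariant under every invertible upper triangular $g$.

Let $e_\alpha$ be the unit vectors, and put $X_{\alpha\alpha}=e_\alpha e_\alpha^T$ and $X_{\alpha\beta}=e_\alpha e_\beta^T+e_\beta e_\alpha^T$ for $\alpha<\beta$. By invariance under diagonal $g$, each of $D^s$, $E^s$ and $\mathfrak b$ is spanned by some of these matrices. Likewise, $\mathfrak a$ is spanned by diagonal matrices and some of the $e_\alpha e_\beta^T$ with $\alpha\ne\beta$.

Call $X_{\alpha\beta}$ *marked* if it lies in $E^s\setminus D^s$ for some $s$. At most $\kappa$ matrices are marked. A sufficient condition for being marked is
$$X_{\alpha\beta}\in D^{s-1}\ \Longrightarrow\ X_{\alpha\beta}\in E^s\qquad\text{for all }s\in\mathbb Z_{1,r}.\tag{15}$$
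To see this, take the first $s$ with $X_{\alpha\beta}\notin D^s$, which exists since $D^r=0$. Then $X_{\alpha\beta}\in E^s$, either by (15) or because $s=0$.

Condition (15) holds in the following three cases.

1. If $X_{\alpha\beta}\in\mathfrak b$, it holds for $X_{\alpha\beta}$, since $X_{\alpha\beta}^3=X_{\alpha\beta}$.
2. If $\mathfrak a$ contains a diagonal $a$ with $a_{\alpha\alpha}\ne0$, it holds for $X_{\alpha\alpha}$, since $a^TX_{\alpha\alpha}+X_{\alpha\alpha}a=2a_{\alpha\alpha}X_{\alpha\alpha}$.
3. If $a=e_\beta e_\alpha^T\in\mathfrak a$ with $\alpha<\beta$, it holds for $X_{\alpha\beta}$. Indeed, $X_{\alpha\beta}\in D^{s-1}$ gives $a^TX_{\alpha\beta}+X_{\alpha\beta}a=2X_{\alpha\alpha}\in E^s$. Invariance under $g=I+\tau e_\alpha e_\beta^T$, differentiated at $\tau=0$, then gives $X_{\alpha\beta}\in E^s$.

Case 1 gives $\dim\mathfrak b\le\kappa$. By cases 2 and 3, the diagonal and strictly lower triangular parts of $\mathfrak a$ have total dimension at most $\kappa$. The strictly upper triangular part has dimension at most $n(n-1)/2$. ∎

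### C Proof of Lemma 3

At a given $M$, identify the tangent spaces at $z_0,\dots,z_p$ by means of the maps $M_j$. Vary only $M_i$, in the direction $\xi$, and differentiate $z_{j-1}=M_jz_j$. This shows that $\mathrm dz_j$ takes one value $\mu_i(\xi)$ for all $j\ge i$, and the value
$$\nu_i(\xi)=\mu_i(\xi)+\xi\cdot z_i$$
for all $j<i$. Remove processor $j$ if, for some $s<r$,
$$\mu_j(\mathfrak k_j^s)\not\subset\sum_{i<j}\mu_i(\mathfrak k_i^s)\qquad\text{or}\qquad\nu_j(\mathfrak k_j^s)\not\subset\sum_{i>j}\nu_i(\mathfrak k_i^s).$$
For each $s$, each of the two events increases the dimension in a chain of subspaces, and so occurs for at most $\dim Z$ processors. After shrinking $\mathcal U$, the removed set does not depend on $M$.

Let $J$ be a remaining interval, and take $j\in J$, $s<r$ and $\xi\in\mathfrak k_j^s$. Neither chain grows inside $J$, so
$$\xi\cdot z_j=\nu_j(\xi)-\mu_j(\xi)\in\sum_{i>\max J}\nu_i(\mathfrak k_i^s)+\sum_{i<\min J}\mu_i(\mathfrak k_i^s)=\mathrm dz_j\Big(\bigoplus_{i\notin J}\mathfrak k_i^s\Big).\qquad∎$$

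### D Proof of Lemma 4

Write $z=z_{\bar\jmath}$. Let $D^s=\mathrm dz(\bigoplus_{i\notin J}\mathfrak k_i^s)$ for $s<r$, and let $D^r=0$. These spaces decrease with $s$, and $\mathfrak g\cdot z\subset D^0$ by (12).

Fix $M$ and let $\mathfrak s=\{\xi\in\mathfrak g:\xi\cdot z(M)=0\}$. This is a proper subalgebra that contains $\mathfrak h_J$. For $\xi\in\mathfrak s$, let $L_\xi$ be the linearization of the vector field of $\xi$ at its zero $z(M)$. The map $\xi\mapsto L_\xi$ is the isotropy representation of $\mathfrak s$. On the subspace $\mathfrak g\cdot z\cong\mathfrak g/\mathfrak s$, the map $L_\xi$ is induced by $\operatorname{ad}\xi=[\xi,\cdot\,]$.

Let $\xi\in\Phi_j^{-1}\mathfrak k_j^r\Phi_j$ be a generator at $M$, and let $s\in\mathbb Z_{1,r}$. By (6), $\xi\in\Phi_j^{-1}\mathfrak k_j^s\Phi_j$ throughout $\Omega_J^{s-1}(M)$. Hence $\xi\cdot z\in D^s$ there, by (12) if $s<r$ and by assumption if $s=r$. The limit argument used for (11), in local coordinates on $Z$, gives
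$$L_\xi D^{s-1}\subset D^s .$$
This property is preserved under linear combinations and commutators. Thus, for every $\xi\in\mathfrak h_J$, $L_\xi$ is nilpotent on $D^0$, and $\operatorname{ad}\xi$ is nilpotent on $\mathfrak g/\mathfrak s$.

For such a $\xi$, write $\mathfrak g=\mathfrak g_0\oplus\mathfrak g_1$, where $\mathfrak g_0$ and $\mathfrak g_1$ are the kernel and range of $(\operatorname{ad}\xi)^d$. Then $\mathfrak g_1\subset\mathfrak s$. Moreover, $[\mathfrak g_0,\mathfrak g_1]\subset\mathfrak g_1$, since generalized eigenvalues of $\operatorname{ad}\xi$ add under the bracket. The subalgebra generated by $\mathfrak g_1$ is therefore invariant under brackets with both $\mathfrak g_0$ and $\mathfrak g_1$. It is thus an ideal contained in $\mathfrak s\ne\mathfrak g$, and hence zero.

It follows that $\operatorname{ad}\xi$ is nilpotent. The adjoint representation of $\mathfrak g$ is the symmetric square of $\mathbb R^{2n}$, so $2\lambda$ is an eigenvalue of $\operatorname{ad}\xi$ whenever $\lambda$ is an eigenvalue of $\xi$. Hence $\xi$ is nilpotent. ∎

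### E Proof of Lemma 5

Let $f_k(M)$ be the exterior product of a smoothly chosen basis of $F_j^k(M)$, and let
$$f=f_1\otimes\dots\otimes f_q\in\mathcal V\triangleq\bigotimes_{k=1}^q\Lambda^{\dim F_j^k}\,\mathbb R^{2n}.$$
The algebra $\mathfrak g$ acts on $\mathcal V$ by the product rule. If $\xi$ lowers the flag, it has trace zero on each $F_j^k$. Then $\xi f_k=0$ for all $k$, and $\xi f=0$.

*Step 1. If $\xi\ne0$ lowers the flag, then $f\in\xi\mathcal V$.* Let $k$ be the largest index with $\xi F_j^k=0$, so that $1\le k<q$. Choose $v\in F_j^{k+1}$ with $\xi v\ne0$, and extend $\xi v$ to a basis $\xi v,v_2,v_3,\dots$ of $F_j^k$. Since $\xi v_i=0$, the vector $\xi(v\wedge v_2\wedge v_3\wedge\cdots)$ is a nonzero multiple of $f_k$. Tensoring with the other factors of $f$, which $\xi$ annihilates, proves the statement.

*Step 2. For $s<r$, the span $\mathcal E^s(M)$ of $f$ over $\Omega^s_{\{j\}}(M)$ is invariant under $\mathfrak k_j^s(M)$.* Let $\xi\in\mathfrak k_j^s(M)$ and $M'\in\Omega_{\{j\}}^s(M)$. By (6), $\xi\in\mathfrak k_j^s(M')$. By (12), $\xi\cdot F_j(M')$ is the derivative of $F_j$ along a curve in $\Omega_{\{j\}}^s(M)$. The map from a flag to the line through $f$ commutes with the action of $G$. Hence $\xi f(M')$ is the derivative of $f$ along this curve plus a multiple of $f(M')$, and both terms lie in $\mathcal E^s(M)$.

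*Step 3. For each $s\in\mathbb Z_{0,r}$ there are a point $M^{(s)}$ and a maximal proper $\mathfrak k_j^s(M^{(s)})$-invariant subspace $\mathcal K_s\subset\mathcal V$ with $f(M^{(s)})\notin\mathcal K_s$.* By Weyl's theorem [14, Ch. I, §6], every finite-dimensional representation of $\mathfrak g$ is a direct sum of irreducible ones. Take any $M^{(0)}$, select an irreducible summand of $\mathcal V$ in which $f(M^{(0)})$ has a nonzero component, and let $\mathcal K_0$ be the sum of the others.

Assume that the statement holds for some $s<r$. By Step 2 and maximality,
$$\mathcal K_s+\mathcal E^s(M^{(s)})=\mathcal V.$$
The subspace $\mathcal K_s$ is also invariant under the smaller space $\mathfrak k_j^{s+1}(M^{(s)})$. Enlarge it to a maximal proper subspace $\mathcal K_{s+1}$ with this invariance. Then $\mathcal K_{s+1}$ cannot contain $\mathcal E^s(M^{(s)})$, so $f(M^{(s+1)})\notin\mathcal K_{s+1}$ for some $M^{(s+1)}\in\Omega_{\{j\}}^s(M^{(s)})$. By (6), $\mathfrak k_j^{s+1}$ is the same at the two points, which completes the induction.

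Finally, consider the point $M^{(r)}$. Since $\mathfrak k_j^rf=0$, the subspace $\mathcal K_r+\mathbb Rf$ is invariant, and it equals $\mathcal V$ by maximality. Every $\xi\in\mathfrak k_j^r$ therefore maps $\mathcal V$ into $\mathcal K_r$, which does not contain $f$. By Step 1, $\xi=0$. As $\dim\mathfrak k_j^r$ is constant on $\mathcal U$, the lemma follows. ∎
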